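# A SHORT CONVERGENCE PROOF FOR A GLOBALIZED NEWTON METHOD FOR NORMALIZED NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreves, von Heusinger, Kanzow and Fukushima introduced a globalized Newton method for generalized Nash games with player-convex costs, jointly convex constraints and twice continuously differentiable data. We give a short proof of their two convergence theorems. The first says that every accumulation point is a stationary point of the merit function or a normalized equilibrium. The second gives superlinear convergence if some accumulation point is a normalized equilibrium satisfying a constant rank condition and a second-order condition. The rate is then quadratic if the second derivatives are locally Lipschitz. The proof views the nonsmooth Newton direction as one block of a classical Newton direction for a smooth system. It needs neither the implicit function theorem nor piecewise differentiability.

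**Key Words:** Normalized Nash equilibrium, Regularized Nikaido-Isoda function, Newton's method, Constant rank constraint qualification, Superlinear convergence.

## 1 Introduction

The aim of this note is to simplify the convergence theory of the method of Dreves, von Heusinger, Kanzow and Fukushima [4]. We prove both their global and their local result [4, Theorems 3.2 and 3.6], with no additional hypotheses.

The method combines the Newton iteration of [8] for a nonsmooth equation $F_\beta(x)=0$ with a merit function from [7]. Its existing analysis first shows that $F_\beta$ is piecewise continuously differentiable, in the spirit of earlier work on variational inequalities [15]. It then uses three further results of [8]: nonsingularity of the generalized Jacobians, an approximation property, and a local convergence theorem. Finally, convergence of the whole sequence is deduced from the global theorem and a lemma of Moré and Sorensen [13]. We know of no simpler treatment of this method. The recent work [12] also combines a Nikaido-Isoda merit function with fast directions, but for a different algorithm and under different assumptions.

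Our proof keeps the solution and the multipliers of the subproblem defining $F_\beta$ as independent variables. The Newton direction $d$ then becomes part of a classical Newton direction for a smooth system whose residual is exactly $(F_\beta(x),0,0)$. Near an equilibrium $\bar x$ satisfying the constant rank and second-order conditions, a single Taylor expansion gives
$$\|x+d-\bar x\|=o(\|F_\beta(x)\|).$$
This estimate yields acceptance of the full step, convergence of the whole sequence and the superlinear rate at once.

The ingredients have precedents. The relation between Newton steps for a full and a reduced system is familiar from nonlinear elimination [11]. Working with finitely many smooth systems goes back to Kojima and Shindo [10]. Gfrerer and Outrata [6] linearize a generalized equation at a point of its graph, and Chen, Sun and Zhang [2] identify methods of that type with generalized semismooth Newton methods. Our contribution is to use this viewpoint to remove the nonsmooth analysis from the proofs in [4, 8].

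Consider $N$ players, where player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and pays $\theta_\nu(x)$. Here $x=(x^1,\dots,x^N)\in\mathbb R^n$ must lie in a common set $X$. We also write $x=(x^\nu,x^{-\nu})$, with $x^{-\nu}$ collecting the rivals' variables. As in [4], the following is assumed throughout.

**Assumption 1.1**

*(i) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex in $x^\nu$.*

*(ii) The set $X=\{x\mid g(x)\le 0\}$ is nonempty, and $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and of class $C^2$.*

A point $\bar x\in X$ is a *normalized Nash equilibrium* [14, 7] if it minimizes $y\mapsto\sum_\nu\theta_\nu(y^\nu,\bar x^{-\nu})$ over $X$.

Section 2 introduces the functions and matrices used by the method. Section 3 contains the algorithm and both convergence proofs, and Section 4 compares them with the original ones. Beyond textbook facts, the only result quoted without proof is the existence of Lagrange multipliers under the constant rank condition [9], which [4] uses as well.

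Norms are Euclidean, $\Phi'$ is the Jacobian of a map $\Phi$, and $I_n$ is the identity matrix. For $J\subseteq\{1,\dots,m\}$, we put $g_J=(g_i)_{i\in J}$ and write $\nabla g_J$ for the matrix with columns $\nabla g_i$, $i\in J$. Terms and blocks indexed by an empty set are omitted.

## 2 Preliminaries

For $\gamma>0$, the regularized Nikaido-Isoda function is
$$\Psi_\gamma(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\gamma2\|x-y\|^2 .$$
It is strongly concave in $y$, and the $C^1$ map
$$G_\gamma(x,y):=-\nabla_y\Psi_\gamma(x,y)=\big(\nabla_{x^\nu}\theta_\nu(y^\nu,x^{-\nu})\big)_{\nu=1}^N+\gamma(y-x)$$
is strongly monotone in $y$ with modulus $\gamma$. Thus $\Psi_\gamma(x,\cdot)$ has a unique maximizer $y_\gamma(x)$ over $X$, namely the point $y\in X$ with
$$G_\gamma(x,y)^T(w-y)\ge0\qquad\text{for all } w\in X. \tag{1}$$
Fix $\beta>\alpha>0$ and put
$$F_\gamma(x):=y_\gamma(x)-x,\qquad V_\gamma(x):=\Psi_\gamma(x,y_\gamma(x)),\qquad V_{\alpha\beta}:=V_\alpha-V_\beta .$$

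The following facts are known. For (i), (iii) and (iv), see [7]. Part (ii) is the usual stability estimate for strongly monotone problems, and the argument for (iv) is Danskin's [3].

**Lemma 2.1** *Let $\gamma>0$ and $\bar x\in\mathbb R^n$. Then*

*(i) $\bar x$ is a normalized Nash equilibrium if and only if $F_\gamma(\bar x)=0$;*

*(ii) $\|y_\gamma(x)-y_\gamma(\bar x)\|=O(\|x-\bar x\|)$ as $x\to\bar x$, so $y_\gamma$ is continuous;*

*(iii) $\frac{\beta-\alpha}2\|F_\beta(x)\|^2\le V_{\alpha\beta}(x)\le\frac{\beta-\alpha}2\|F_\alpha(x)\|^2$ for all $x\in\mathbb R^n$;*

*(iv) $V_\gamma$, and hence $V_{\alpha\beta}$, is continuously differentiable.*

**Proof.** (i) For $x=y=\bar x$, condition (1) is the optimality condition of the convex problem that defines a normalized equilibrium.

(ii) Write $y=y_\gamma(x)$ and $\bar y=y_\gamma(\bar x)$. By (1), we have $G_\gamma(x,y)^T(y-\bar y)\le0\le G_\gamma(\bar x,\bar y)^T(y-\bar y)$. Therefore
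$$\gamma\|y-\bar y\|^2\le\big[G_\gamma(x,y)-G_\gamma(x,\bar y)\big]^T(y-\bar y)\le\big[G_\gamma(\bar x,\bar y)-G_\gamma(x,\bar y)\big]^T(y-\bar y),$$
and so $\gamma\|y-\bar y\|\le\|G_\gamma(\bar x,\bar y)-G_\gamma(x,\bar y)\|=O(\|x-\bar x\|)$.

(iii) The two bounds follow from
$$V_\alpha(x)\ge\Psi_\alpha(x,y_\beta(x))=V_\beta(x)+\tfrac{\beta-\alpha}2\|F_\beta(x)\|^2,$$
$$V_\beta(x)\ge\Psi_\beta(x,y_\alpha(x))=V_\alpha(x)-\tfrac{\beta-\alpha}2\|F_\alpha(x)\|^2 .$$

(iv) With $y,\bar y$ as in (ii),
$$\Psi_\gamma(x,\bar y)-\Psi_\gamma(\bar x,\bar y)\le V_\gamma(x)-V_\gamma(\bar x)\le\Psi_\gamma(x,y)-\Psi_\gamma(\bar x,y).$$
By the mean value theorem and (ii), both outer terms equal $\nabla_x\Psi_\gamma(\bar x,\bar y)^T(x-\bar x)+o(\|x-\bar x\|)$. Hence $\nabla V_\gamma(\bar x)=\nabla_x\Psi_\gamma(\bar x,y_\gamma(\bar x))$, which is continuous in $\bar x$. □

We next describe the Newton matrices. For $y\in X$, let $I(y):=\{i\mid g_i(y)=0\}$. Given $x\in\mathbb R^n$ and $y=y_\beta(x)$, the multipliers of the subproblem form the set
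$$\mathcal M(x):=\Big\{\lambda\in\mathbb R^m_+\ \Big|\ G_\beta(x,y)+\sum_{i=1}^m\lambda_i\nabla g_i(y)=0,\ \ \lambda_i=0\text{ for } i\notin I(y)\Big\}.$$
Let $\mathcal B(x)$ consist of all $J\subseteq I(y)$ such that $\nabla g_J(y)$ has full column rank and some $\lambda\in\mathcal M(x)$ vanishes outside $J$. This $\lambda$ is determined by $x$ and $J$.

(Formula (12) of the preprint [4] prints the active set and the gradients with argument $x$. They must be read at $y_\beta(x)$, since $x$ may be infeasible and formula (3) below needs full rank at $y_\beta(x)$. At a normalized equilibrium the two points coincide.)

Let $M(x,y)$ be the matrix whose $(\nu,\nu')$ block is $\nabla^2_{x^\nu x^{\nu'}}\theta_\nu(y^\nu,x^{-\nu})$, and let $M_0(x,y)$ be its block diagonal part. For $J\in\mathcal B(x)$ with multiplier $\lambda$, set
$$\begin{aligned}
A&:=\nabla^2_{yx}\Psi_\beta(x,y)=M_0(x,y)+\beta I_n-M(x,y),\\
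C&:=-\nabla^2_{yy}\Psi_\beta(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y)=M_0(x,y)+\beta I_n+\sum_{i\in J}\lambda_i\nabla^2g_i(y),\\
D&:=\nabla g_J(y).
\end{aligned}\tag{2}$$
By convexity, $C-\beta I_n$ is symmetric positive semidefinite. We may therefore define
$$H_J(x):=C^{-1}A-C^{-1}D(D^TC^{-1}D)^{-1}D^TC^{-1}A-I_n . \tag{3}$$
The *computable generalized Jacobian* of [4, 8] is $\partial_CF_\beta(x):=\{H_J(x)\mid J\in\mathcal B(x)\}$. We use (3) only as an algebraic formula and never differentiate $F_\beta$.

**Assumption 2.2** (Constant rank condition at $\bar y\in X$) *For each $J\subseteq I(\bar y)$, the rank of $\nabla g_J$ is constant on a neighbourhood of $\bar y$.*

Janin [9] showed that this is a constraint qualification: if it holds at a minimizer of a $C^1$ function over $X$, then Karush-Kuhn-Tucker multipliers exist there. By Carathéodory's theorem for cones, they can be chosen so that the gradients with positive multipliers are linearly independent. Consequently,
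$$\partial_CF_\beta(x)\ne\emptyset\quad\text{whenever Assumption 2.2 holds at } y_\beta(x). \tag{4}$$

## 3 Convergence of the Globalized Newton Method via a Smooth System

We restate the method of [4].

**Algorithm 3.1**

(S.0) Fix $x^0\in\mathbb R^n$, $\varepsilon\ge0$, $s>1$, $\rho>0$ and $\tau,\sigma\in(0,1)$. For $k=0,1,\dots$, do the following.

(S.1) Terminate if $\|F_\beta(x^k)\|\le\varepsilon$.

(S.2) Select $H_k\in\partial_CF_\beta(x^k)$ and, if possible, solve
$$H_kd^k=-F_\beta(x^k). \tag{5}$$

(S.3) If a solution $d^k$ was found and
$$V_{\alpha\beta}(x^k+d^k)\le\tau V_{\alpha\beta}(x^k), \tag{6}$$
put $x^{k+1}:=x^k+d^k$ and begin the next iteration.

(S.4) Put $d^k:=-\nabla V_{\alpha\beta}(x^k)$, unless (S.2) produced a solution with
$$\nabla V_{\alpha\beta}(x^k)^Td^k\le-\rho\|d^k\|^s. \tag{7}$$

(S.5) Put $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
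$$V_{\alpha\beta}(x^k+td^k)\le V_{\alpha\beta}(x^k)+\sigma t\nabla V_{\alpha\beta}(x^k)^Td^k. \tag{8}$$

If $\partial_CF_\beta(x^k)$ is empty, we regard (5) as unsolved. By (4), this never happens when Assumption 2.2 holds throughout $X$. The step size $t_k$ exists because the direction in (S.5) is either zero or a descent direction.

The analysis rests on the $C^1$ maps
$$\Phi_J(x,y,\mu):=\begin{pmatrix}y-x\\ G_\beta(x,y)+\nabla g_J(y)\mu\\ g_J(y)\end{pmatrix},\qquad (x,y,\mu)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{|J|}.$$
The last two blocks are the optimality equations from which (3) is derived in [8] by solving for $(y,\mu)$. Here these variables are retained.

**Lemma 3.2** *Let $J\in\mathcal B(x)$ have multiplier $\lambda$, and put $z:=(x,y_\beta(x),\lambda_J)$ and $H:=H_J(x)$. Then*

*(i) $\Phi_J(z)=(F_\beta(x),0,0)$;*

*(ii) every $d\in\mathbb R^n$ extends to a vector $w=(d,u,v)$ with $\Phi_J'(z)w=(Hd,0,0)$;*

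*(iii) $\|H\|\le1+\|\nabla^2_{yx}\Psi_\beta(x,y_\beta(x))\|/\beta$.*

**Proof.** Part (i) follows from the definition of $\mathcal B(x)$. Differentiation gives
$$\Phi_J'(z)=\begin{pmatrix}-I_n&I_n&0\\-A&C&D\\0&D^T&0\end{pmatrix}. \tag{9}$$
Take $v:=(D^TC^{-1}D)^{-1}D^TC^{-1}Ad$ and $u:=C^{-1}(Ad-Dv)$. Then $u-d=Hd$, $Cu+Dv=Ad$ and $D^Tu=0$, which is (ii). These equations also give $\beta\|u\|^2\le u^TCu=u^TAd$. Hence $\|u\|\le\|A\|\|d\|/\beta$, and (iii) follows. □

We first prove the global result, using the standard argument for gradient-related directions; cf. [1, Section 1.2].

**Theorem 3.3** *Let Assumption 1.1 hold and let $\varepsilon=0$. If Algorithm 3.1 terminates, its last iterate is a normalized Nash equilibrium. Otherwise, each accumulation point of $\{x^k\}$ is a stationary point of $V_{\alpha\beta}$ or a normalized Nash equilibrium.*

**Proof.** The first claim is Lemma 2.1(i). For the second, write $V=V_{\alpha\beta}$. The values $V(x^k)$ are nonnegative and nonincreasing, so
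$$V(x^k)-V(x^{k+1})\to0. \tag{10}$$
Suppose that a subsequence $\{x^k\}_K$ converges to a point $\bar x$ with $\nabla V(\bar x)\ne0$ and $F_\beta(\bar x)\ne0$. Then $V(\bar x)>0$ by Lemma 2.1(iii). Each step accepted in (S.3) lowers $V$ by at least $(1-\tau)V(\bar x)$, so there are only finitely many such steps.

For large $k\in K$, therefore, either $d^k=-\nabla V(x^k)$, or (5) and (7) hold and give
$$\|F_\beta(x^k)\|\le\|H_k\|\|d^k\|,\qquad\rho\|d^k\|^s\le-\nabla V(x^k)^Td^k\le\|\nabla V(x^k)\|\|d^k\| .$$
These $H_k$ are bounded by Lemma 3.2(iii). Thus the first inequality bounds $\|d^k\|$ away from zero, and the second bounds it from above since $s>1$. In both cases we obtain $R,\delta>0$ with
$$\|d^k\|\le R,\qquad\nabla V(x^k)^Td^k\le-\delta\qquad\text{for all large }k\in K.$$
Since $\nabla V$ is uniformly continuous on bounded sets, there is a fixed $\bar t\in\{1,\frac12,\frac14,\dots\}$ such that, for these $k$,
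$$V(x^k+\bar td^k)-V(x^k)\le\bar t\,\nabla V(x^k)^Td^k+\bar t(1-\sigma)\delta\le\sigma\bar t\,\nabla V(x^k)^Td^k .$$
Hence $t_k\ge\bar t$ and $V(x^k)-V(x^{k+1})\ge\sigma\bar t\delta$, contradicting (10). □

**Remark 3.4** Theorem 3.3 contains [4, Theorem 3.2], which also assumes the constant rank condition on all of $X$. That condition only ensures that a matrix $H_k$ is available, as anticipated in [4, Remark 3.3]. ◊

The local result needs the second-order condition [4, Assumption 3.4]. At a normalized equilibrium $\bar x$, where $y_\beta(\bar x)=\bar x$, it reads as follows.

**Assumption 3.5** *For all $J\in\mathcal B(\bar x)$, all $\lambda\in\mathcal M(\bar x)$ and all $d\ne0$ with $\nabla g_J(\bar x)^Td=0$,*
$$d^T\Big(M(\bar x,\bar x)+\sum_{i\in J}\lambda_i\nabla^2g_i(\bar x)\Big)d\ne0 .$$

**Lemma 3.6** *Let Assumption 1.1 hold, and let $\bar x$ be a normalized Nash equilibrium satisfying Assumptions 2.2 and 3.5. Then, for $x$ near $\bar x$, every $H\in\partial_CF_\beta(x)$ is nonsingular, and $x^+:=x-H^{-1}F_\beta(x)$ satisfies*
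$$\|x^+-\bar x\|=o(\|F_\beta(x)\|)\qquad\text{as }x\to\bar x, \tag{11}$$
*uniformly in $H$. If the second derivatives of all $\theta_\nu$ and $g_i$ are locally Lipschitz, the right-hand side can be replaced by $O(\|F_\beta(x)\|^2)$.*

**Proof.** If one of the claims were false, there would be points $x^k\to\bar x$ and matrices $H_k\in\partial_CF_\beta(x^k)$ such that it fails along every subsequence. It therefore suffices to take any such points and matrices and verify the claims along one subsequence. As there are finitely many index sets, we may assume $H_k=H_J(x^k)$ with $J$ fixed. Let $z^k=(x^k,y^k,\mu^k)$ be the corresponding points from Lemma 3.2, and write $\Phi=\Phi_J$.

(a) *The points $z^k$ converge to a zero of $\Phi$.* By Lemma 2.1, $y^k\to\bar x$, so $J\subseteq I(\bar x)$. The matrices $D_k:=\nabla g_J(y^k)$ have full column rank. By Assumption 2.2, so does their limit $\nabla g_J(\bar x)$. Hence
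$$\mu^k=-(D_k^TD_k)^{-1}D_k^TG_\beta(x^k,y^k)$$
converges to some $\bar\mu\ge0$. Thus $z^k\to\bar z:=(\bar x,\bar x,\bar\mu)$, and $\Phi(\bar z)=0$ by Lemma 3.2(i). In particular, $J\in\mathcal B(\bar x)$, and its multiplier is $\bar\mu$ extended by zeros.

(b) *The matrix $\Phi'(\bar z)$ is nonsingular.* Let $(d,u,v)$ be in its kernel. By (9), with $A,C,D$ evaluated at $\bar z$,
$$u=d,\qquad (C-A)d+Dv=0,\qquad D^Td=0 .$$
It follows that $d^T(C-A)d=0$. By (2), $C-A=M(\bar x,\bar x)+\sum_{i\in J}\bar\mu_i\nabla^2g_i(\bar x)$, so Assumption 3.5 gives $u=d=0$. Then $Dv=0$, and hence $v=0$.

(c) *The classical Newton estimate applies.* By (a) and (b), there is $\kappa>0$ such that, for large $k$, the matrix $\Phi'(z^k)$ is invertible and $\|\Phi'(z^k)^{-1}\|\le\kappa$. By Lemma 3.2(ii), $H_kd=0$ then forces $d=0$, so $H_k$ is nonsingular. By Lemma 3.2(i) and (ii), the vector $d^k:=-H_k^{-1}F_\beta(x^k)$ is the first block of a vector $w^k$ with
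$$\Phi'(z^k)w^k=-\Phi(z^k).$$
Put $e^k:=z^k-\bar z$ and
$$r^k:=\Phi'(z^k)e^k-\Phi(z^k)=\int_0^1\big[\Phi'(z^k)-\Phi'(\bar z+te^k)\big]e^k\,dt .$$
Continuity of $\Phi'$ gives $\|r^k\|=o(\|e^k\|)$. Since $\|e^k\|\le\kappa(\|\Phi(z^k)\|+\|r^k\|)$ and $\|\Phi(z^k)\|=\|F_\beta(x^k)\|$, we have $\|e^k\|\le2\kappa\|F_\beta(x^k)\|$ for large $k$. Finally, $\Phi'(z^k)(e^k+w^k)=r^k$, so
$$\|x^k+d^k-\bar x\|\le\|e^k+w^k\|\le\kappa\|r^k\|=o(\|F_\beta(x^k)\|).$$
Under the Lipschitz hypothesis, $\Phi'$ is Lipschitz near $\bar z$, and then $\|r^k\|=O(\|e^k\|^2)=O(\|F_\beta(x^k)\|^2)$. □

The main result [4, Theorem 3.6] now follows directly.

**Theorem 3.7** *Let Assumption 1.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1. Suppose that one of its accumulation points is a normalized Nash equilibrium $\bar x$ satisfying Assumptions 2.2 and 3.5. Then the whole sequence converges to $\bar x$. For all large $k$, system (5) is uniquely solvable and test (6) is passed. The convergence is Q-superlinear, and it is Q-quadratic if the second derivatives of all $\theta_\nu$ and $g_i$ are locally Lipschitz.*

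**Proof.** Assumption 2.2 holds at every $y\in X$ near $\bar x$, because $I(y)\subseteq I(\bar x)$ there. By (4) and the continuity of $y_\beta$, the set $\partial_CF_\beta(x)$ is therefore nonempty for $x$ near $\bar x$. Let $x^+$ be as in Lemma 3.6.

Lemma 2.1(i) and (ii) give $\|F_\gamma(x)\|=O(\|x-\bar x\|)$ for $\gamma\in\{\alpha,\beta\}$. Together with (11) and Lemma 2.1(iii), this shows that, uniformly in $H$,
$$\|x^+-\bar x\|=o(\|x-\bar x\|), \tag{12}$$
$$V_{\alpha\beta}(x^+)\le\tfrac{\beta-\alpha}2\|F_\alpha(x^+)\|^2=O(\|x^+-\bar x\|^2)=o(\|F_\beta(x)\|^2)=o(V_{\alpha\beta}(x)).$$
Hence there is a ball $B$ centred at $\bar x$ such that, for all $x\in B$ and every choice of $H$, the point $x^+$ exists and satisfies
$$\|x^+-\bar x\|\le\tfrac12\|x-\bar x\|,\qquad V_{\alpha\beta}(x^+)\le\tau V_{\alpha\beta}(x).$$
Some iterate lies in $B$. From then on, each iteration accepts the Newton step in (S.3), stays in $B$, and at least halves the distance to $\bar x$. Thus $x^k\to\bar x$, and the rate is superlinear by (12). In the Lipschitz case, Lemma 3.6 gives
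$$\|x^{k+1}-\bar x\|=O(\|F_\beta(x^k)\|^2)=O(\|x^k-\bar x\|^2). \qquad\square$$

The finite termination property noted in [4] is also visible here. If, in addition, all $\theta_\nu$ are quadratic and $g$ is affine, then each $\Phi_J$ is affine. The remainder $r^k$ in the proof of Lemma 3.6 vanishes, so $x^+=\bar x$ for all $x$ near $\bar x$.

## 4 Final Remarks

The argument above shortens the proofs in [4, 8] in three places.

1. Piecewise differentiability of $F_\alpha$ and $F_\beta$ [4, Lemma 2.6] is neither proved nor used. No implicit solution branches are constructed or matched with $y_\beta$. The elementary Lemmas 2.1(ii) and 3.2 suffice.
2. The nonsingularity, approximation and local convergence results [8, Lemmas 4.2 and 4.4, Theorem 4.5], as well as the error bound derived from them in [4], are replaced by the single smooth Newton estimate of Lemma 3.6.
3. The full step is accepted at every point of a ball that the iteration cannot leave. The separate proof that the whole sequence converges, which used local uniqueness, the global theorem and [13, Lemma 4.10], is no longer needed.

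Apart from providing multipliers, the constant rank condition enters only in part (a) of the proof of Lemma 3.6, where it keeps the selected gradients independent in the limit.

## References

[1] Bertsekas, D.P.: Nonlinear Programming. Second edition, Athena Scientific, 1999.

[2] Chen, L., Sun, D., Zhang, W.: Two typical implementable semismooth* Newton methods for generalized equations are G-semismooth Newton methods. arXiv:2407.14215 (2024).

[3] Danskin, J.M.: The Theory of Max-Min and its Application to Weapons Allocation Problems. Springer, 1967.

[4] Dreves, A., von Heusinger, A., Kanzow, C., Fukushima, M.: A globalized Newton method for the computation of normalized Nash equilibria. Journal of Global Optimization 56, 327–340 (2013). Numbering follows Preprint 303, Institute of Mathematics, University of Würzburg, March 2011.

[5] Facchinei, F., Soares, J.: A new merit function for nonlinear complementarity problems and a related algorithm. SIAM Journal on Optimization 7, 225–247 (1997). An earlier source, followed in [4] and in Theorem 3.7, for proving acceptance of the full step from growth bounds on a merit function.

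[6] Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM Journal on Optimization 31, 489–517 (2021).

[7] von Heusinger, A., Kanzow, C.: Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. Computational Optimization and Applications 43, 353–377 (2009).

[8] von Heusinger, A., Kanzow, C., Fukushima, M.: Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation. Mathematical Programming 132, 99–123 (2012). Numbering as cited in [4].

[9] Janin, R.: Directional derivative of the marginal function in nonlinear programming. Mathematical Programming Study 21, 110–126 (1984).

[10] Kojima, M., Shindo, S.: Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations. Journal of the Operations Research Society of Japan 29, 352–374 (1986).

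[11] Lanzkron, P.J., Rose, D.J., Wilkes, J.T.: An analysis of approximate nonlinear elimination. SIAM Journal on Scientific Computing 17, 538–559 (1996).

[12] Latafat, P., Tatarenko, T., Bemporad, A.: Correcting best responses: Decision-dependent proximal point methods for monotone games. arXiv:2612.21003 (2026).

[13] Moré, J.J., Sorensen, D.C.: Computing a trust region step. SIAM Journal on Scientific and Statistical Computing 4, 553–572 (1983).

[14] Rosen, J.B.: Existence and uniqueness of equilibrium points for concave N-person games. Econometrica 33, 520–534 (1965).

[15] Sun, D., Fukushima, M., Qi, L.: A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems. In: Ferris, M.C., Pang, J.-S. (eds.): Complementarity and Variational Problems: State of the Art. SIAM, 1997.
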